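# How Many Moments Does Expected Shortfall Regression Need in High-Dimensional Additive Models?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study expected shortfall (ES) regression when the conditional quantile and ES are additive with Hölder components and the lower tail has only a bounded conditional moment of order $\kappa\in(1,2]$. We assume that the design has full support on the cube and satisfies eigenvalue and fourth-moment conditions, and that the conditional density is bounded above and below near the quantile. We find the minimax squared $L_2$ error up to constants whenever it is small. It is attained by a group Lasso procedure that knows neither $\kappa$ nor the sparsity. For smoothness two, polynomially many covariates and $n^\gamma$ active ones, $\gamma<4/5$, the Gaussian rate $n^{\gamma-4/5}$ requires two moments if $\gamma\le 2/5$, but exactly $(15\gamma-2)/(20\gamma-6)$ moments if $\gamma>2/5$. Thus a larger model needs fewer moments. For independent covariates we also find the minimax rate when additivity of the ES fails with probability $\eta\le n^{-2}$. In the polynomial setting, the saving in moments is lost at $\eta=n^{-2}$.

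**Keywords:** expected shortfall; additive models; infinite variance; minimax lower bound; group Lasso.

## 1 Introduction

Let $(Y_i,\boldsymbol X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X)$, where $\boldsymbol X=(X_1,\dots,X_p)^T\in[0,1]^p$ and $p\ge n$. Fix $\tau\in(0,1)$. We model the conditional $\tau$-th quantile and the conditional ES by

$$Q(\boldsymbol x)=g(\boldsymbol x)=g_0+\sum_{j=1}^p g_j(x_j),\tag{1}$$

$$S(\boldsymbol x):=\mathrm E[Y\mid Y\le Q(\boldsymbol x),\boldsymbol X=\boldsymbol x]=h(\boldsymbol x)=h_0+\sum_{j=1}^p h_j(x_j).\tag{2}$$

Honda and Peng [9] studied these models with $s$ active, twice differentiable components. Building on [1], [11] and [24], they obtained the squared error $O_p(sn^{-4/5}\log p)$ for a two-step group Lasso. They also showed that quantile estimation is asymptotically harmless for a local group SCAD solution. Their conditions imply $s=o(n^{1/5})$ and include a Bernstein condition on the lower tail, whose relaxation they raise as a topic for future work.

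We determine how far the rate and the tail condition can be improved. Consider smoothness two, polynomially growing $p$, and $s\asymp n^\gamma$ with $0\le\gamma<4/5$. Suppose that the lower tail has $\kappa\in(1,2]$ moments, and put $q=\kappa/(\kappa-1)$. Under the assumptions of Section 3, the minimax squared error is of order

$$\begin{cases}n^{-(4-5\gamma)/(2q+1)}, & 0\le\gamma\le \frac{2}{q+3},\\[2pt] n^{-2/(q+3)}, & \frac2{q+3}\le\gamma\le\frac45-\frac2{q+3},\\[2pt] n^{\gamma-4/5}, & \frac45-\frac2{q+3}\le\gamma<\frac45.\end{cases}\tag{3}$$

In the first range, infinite variance costs a power of $n$. In the second, additional active covariates do not change the rate. In the third, the rate is the one for Gaussian errors. The second threshold in (3) is also the point beyond which knowing the quantile would improve the rate.

The reason is that heavy tails enter only through $Q-S$. This function is nonnegative and bounded, so additivity forces the oscillations of its components to be summable. The difficulty of estimating it therefore stops growing with $s$, while the difficulty of estimating $Q$ keeps growing. This argument uses (2) on the whole cube. For independent covariates, we show that letting (2) fail with probability $\eta\le n^{-2}$ raises the level at which the difficulty stops growing by the order $1/\log(1/\eta)$.

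Robust linear ES regression is studied in [8] and [21]. The closest work on moments is [22], which gives upper bounds for neural network ES estimators under $\kappa>1$ moments. We are not aware of an earlier minimax rate for (1)–(2) with infinite variance. For additive mean regression with light tails, sparse classes are treated in [15] and $\ell_1$-type classes in [18] and [23]. The exponent $1-1/\kappa$ is familiar from mean estimation [5] and linear regression [16]. The fact that ordering two linear quantile functions on a cube bounds the $\ell_1$ distance between their slopes comes from [2] and [17]. The exact case of our Theorem 1 is the additive analogue of that observation.

Section 2 defines the estimator, and Section 3 gives the assumptions and the matching bounds. Section 4 tabulates the exponents. The theorems are proved in Section 5, and Section 6 concludes. The lemmas are proved in the Appendix.

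We write $|\cdot|$ for the Euclidean norm and $\|f\|^2=\mathrm E f(\boldsymbol X)^2$, where $\boldsymbol X$ is independent of the sample. For functions on $[0,1]$, $\|\cdot\|_{L_2}$ and $\|\cdot\|_\infty$ are the Lebesgue and supremum norms. An additive function $f=f_0+\sum_j f_j$ always has bounded components with $\int_0^1f_j=0$, and we set $J(f)=\sum_{j\ge1}\|f_j\|_{L_2}$. Positive constants $c,C,\dots$ may change between lines. They may depend on $\tau$, $\kappa$ and the constants in the assumptions, but not on $n$, $p$, the sparsities or $\eta$.

## 2 Estimation of expected shortfall

Fix $\nu\ge1$ and $L>0$, and let $\ell=\lceil\nu\rceil-1$. Let $\mathcal B(L)$ be the set of functions on $[0,1]$ with integral zero whose derivatives of orders $0,\dots,\ell$ are bounded by $L$ and whose $\ell$-th derivative is $(\nu-\ell)$-Hölder with constant $L$.

Let $\mathcal V_m$ be the space of piecewise polynomials of degree at most $\ell$ on $m$ equal subintervals that have integral zero. Let $\Psi_m$ be an orthonormal basis of $\mathcal V_m$, and let $\Pi_m$ be the orthogonal projection onto it. With $b=2L\lceil\nu\rceil$, the local Legendre expansion gives

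$$\sup_x|\Psi_m(x)|^2\le Cm,\qquad \|\Pi_mf\|_\infty\le b,\qquad \|f-\Pi_mf\|_\infty\le Cm^{-\nu}\quad(f\in\mathcal B(2L)).\tag{4}$$

Let $\mathcal F_m$ be the convex set of additive functions with $f_j\in\mathcal V_m$ and $\|f_j\|_\infty\le b$ for all $j\ge1$. The intercept is free.

Put $u=Y-Q(\boldsymbol X)$ and $V^0=(-u)_+/\tau$. The gap between the quantile and the ES is

$$D(\boldsymbol x):=Q(\boldsymbol x)-S(\boldsymbol x)=\mathrm E[V^0\mid \boldsymbol X=\boldsymbol x].$$

Assumption A4 below gives $0\le D\le M_0$ for a constant $M_0$. We estimate $g$ and $D$ and then subtract. Take three disjoint subsamples $I_1,I_2,I_3$, each of size $N=\lfloor n/3\rfloor$, and write

$$r_n=n^{-2\nu/(2\nu+1)}+n^{-1}\log p.$$

**The group Lasso for the quantile.** Let $\rho_\tau$ be the check function, $m_1=\lceil r_n^{-1/(2\nu)}\rceil$, and $C_\lambda$ a sufficiently large constant. Define

$$\widehat g\in\operatorname*{argmin}_{f\in\mathcal F_{m_1}}\Big[\frac1N\sum_{i\in I_1}\rho_\tau(Y_i-f(\boldsymbol X_i))+C_\lambda r_n^{1/2}J(f)\Big],\qquad V_i=\frac{(\widehat g(\boldsymbol X_i)-Y_i)_+}{\tau}.$$

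**The group Lasso for the gap.** We use the mean estimator of Lugosi and Mendelson [14, Theorem 1], or its polynomial-time counterpart [10]. Given $N$ i.i.d. vectors with covariance $\Sigma$ and $\log p\le cN$, its error is at most

$$C\Big\{\sqrt{\operatorname{tr}(\Sigma)/N}+\sqrt{\lambda_{\max}(\Sigma)\log p/N}\Big\}\tag{5}$$

with probability at least $1-p^{-3}$.

Let each of $m$, $B$ and $1/\lambda$ range over $\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Apply the mean estimator on $I_2$ to $V_i\wedge B$ to get $\widehat\mu_0$, and to $(V_i\wedge B)\Psi_m(X_{ij})$ to get $\widehat{\boldsymbol\mu}_j$. For $f=f_0+\sum_j\boldsymbol\theta_j^T\Psi_m(x_j)$, put $\widehat\mu(f)=f_0\widehat\mu_0+\sum_j\boldsymbol\theta_j^T\widehat{\boldsymbol\mu}_j$.

Let $\Phi(0)=0$, and let $\Phi'(z)$ be $z$ clipped to $[-M_0-1,M_0+1]$. Solve the convex problem

$$\min_{f\in\mathcal F_m}\Big[\frac1N\sum_{i\in I_2}\Phi(f(\boldsymbol X_i))-\widehat\mu(f)+\lambda J(f)\Big],\tag{6}$$

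taking $f=0$ if there is no minimizer. Clip the solution to $[0,M_0]$. As $(m,B,\lambda)$ varies, this gives candidates $\widehat D_1,\widehat D_2,\dots$.

**Selection of the tuning parameters.** We use the min–max median-of-means principle of [12]. Divide $I_3$ into $2\lceil12\log p\rceil+1$ equal blocks, discarding any remainder. Let $T_{kl}$ be the median of the block averages of

$$\{V_i-\widehat D_k(\boldsymbol X_i)\}^2-\{V_i-\widehat D_l(\boldsymbol X_i)\}^2 .$$

Our estimator is

$$\widehat h=\widehat g-\widehat D_{\widehat k},\qquad \widehat k\in\operatorname*{argmin}_k\max_lT_{kl}.$$

It never exceeds $\widehat g$, although clipping may make it nonadditive. It uses $\nu$ and the constants in the assumptions, but not the sparsities, $\kappa$ or $\eta$.

## 3 Theoretical results

Throughout, $p\ge n\ge5$. The first assumption concerns the design. Remark 2 gives examples.

**Assumption A1** The support of $\boldsymbol X$ is $[0,1]^p$, and each $X_j$ has a density bounded by $K$. For every additive $f$,

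$$K^{-1}\sum_{j\ge1}\|f_j\|_{L_2}^2\le\operatorname{Var}f(\boldsymbol X)\le K\sum_{j\ge1}\|f_j\|_{L_2}^2,$$

$$\mathrm Ef(\boldsymbol X)^4\le K\|f\|^2\Big(\|f\|^2+\max_{j\ge1}\|f_j\|_\infty^2\Big).$$

The next assumption lets the ES be less sparse than the quantile, and $s_2=p$ is allowed. The exact model is the case $\eta=0$.

**Assumption A2** Equation (1) holds, and $\mathrm P\{S(\boldsymbol X)=h(\boldsymbol X)\}\ge1-\eta$ for an additive $h$. All $g_j$ and $h_j$, $j\ge1$, belong to $\mathcal B(L)$. At most $s_1$ of the $g_j$ are nonzero, and at most $s_2$ indices have $g_j\ne0$ or $h_j\ne0$. Here $1\le s_1\le s_2\le p$.

**Assumption A3** Given $\boldsymbol X$, $u$ has a density that lies between positive constants $C_{fL}$ and $C_{fU}$ on $[-c_f,c_f]$, where $0<c_f\le1$.

The following assumption replaces the Bernstein condition of [9]. It gives $0\le D\le M_0:=M/\tau$.

**Assumption A4** For some $\kappa\in(1,2]$, $\mathrm E[(-u)_+^\kappa\mid\boldsymbol X]\le M^\kappa$ almost surely.

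**Assumption A5** Either $\eta=0$, or $0<\eta\le n^{-2}$ and $X_1,\dots,X_p$ are independent.

Our first theorem shows that $d:=g-h$ is approximately sparse, whatever $s_2$ is. Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the ordered values of $\|d_j\|_{L_2}$, $j\ge1$.

**Theorem 1.** *Suppose that Assumptions A1–A5 hold. For every integer $1\le t\le\log(1/\eta)$, with no upper restriction when $\eta=0$,*

$$\sum_{j>t}d_{(j)}^2\le C/t.$$

*Moreover, $\|d-D\|^2=\|h-S\|^2\le C/n$.*

To state the rate, recall that $q=\kappa/(\kappa-1)\ge2$ and define

$$H(t)=\Big(\frac{t^{1+1/(2\nu)}}n\Big)^{\frac{2\nu}{q\nu+1}}+\Big(\frac{t\log p}n\Big)^{\frac2q},\qquad H_*=n^{-\frac{2\nu}{(q+2)\nu+2}}+\Big(\frac{\log p}n\Big)^{\frac2{q+2}}.$$

When $\kappa=2$, $H(t)=tr_n$. Put $\ell_\eta=1/\log(1/\eta)$, with $\ell_0=0$, and

$$G=\min\{H(s_2),\,H_*+\ell_\eta\},\qquad R=s_1r_n+G.\tag{7}$$

**Theorem 2.** *Suppose that Assumptions A1–A5 hold. There are constants $c_*$ and $C$ such that, if $R\le c_*$, then*

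$$\|\widehat h-h\|^2\le CR$$

*with probability at least $1-4/p$. If $g$ is known and is used in place of $\widehat g$, the bound is $CG$.*

For the lower bound, the constants in A3 and A4 must leave room for examples. Let $\varphi_\tau$ be the normal density with variance one and $\tau$-th quantile zero.

**Theorem 3.** *Fix any design satisfying Assumption A1, and let $0\le\eta\le n^{-2}$. Suppose that $C_{fL}\le\varphi_\tau\le C_{fU}$ on $[-1,1]$ and that $M$ is at least a constant $M_*(\tau,\kappa)$. There are constants $c_*$ and $c$ such that, if $R\le c_*$, then*

$$\inf_{\widetilde h}\ \sup\ \mathrm P\{\|\widetilde h-h\|^2\ge cR\}\ge\tfrac12,$$

*where the supremum is over all models satisfying Assumptions A2–A4. The bound $cG$ holds already for models with $g=0$. The bound $cs_1r_n$ holds already for models with Gaussian errors.*

Thus $R$ is the minimax rate in probability, and $G$ is the minimax rate when the quantile is known. The next result specializes these rates to the smoothness considered in [9].

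**Corollary 1.** *Under the conditions of Theorems 2–3, let $\nu=2$, $\log p=O(\log n)$ and $s_1=s_2=\lceil n^\gamma\rceil$ with $0\le\gamma<4/5$.*

*(i) If $\eta=0$, the minimax rate is (3). It equals the Gaussian rate $n^{\gamma-4/5}$ if and only if*

$$\kappa\ge\kappa^*(\gamma):=\begin{cases}2,&\gamma\le2/5,\\[2pt] \dfrac{15\gamma-2}{20\gamma-6},&\gamma>2/5.\end{cases}$$

*(ii) If $\eta=0$, knowing $g$ improves the order of the minimax rate if and only if $\gamma>4/5-2/(q+3)$. For $\kappa=2$ this reads $\gamma>2/5$.*

*(iii) If the covariates are independent and $\eta=n^{-2}$, the minimax rate is $n^{-(4-5\gamma)/(2q+1)}$ for every $\gamma<4/5$.*

**Remark 1.** For $\kappa=\nu=2$ and $s_1=s_2=s$, Theorem 2 gives $s(n^{-4/5}+n^{-1}\log p)$ whenever this quantity is small. Compared with [9], the logarithm no longer multiplies $n^{-4/5}$, finite variance suffices, and $s$ may be much larger. Our design condition is stronger than their restricted eigenvalue condition. Our smoothness class is larger: as in [15], we bound each component's norm, whereas [9] bounds the sum of these norms. The lower bounds concern this larger class.

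**Remark 2.** Assumption A1 holds for independent covariates with densities bounded above and away from zero, as one sees by expanding the moments.

It also holds for a Gaussian copula whose correlation matrix has eigenvalues in $[1/K',K']$. The variance bounds follow from the Hermite expansion and Schur's product theorem; see [7]. For the fourth moment, the Gaussian Hölder inequality [4] gives

$$\mathrm E\prod_je^{\theta f_j(X_j)}\le\prod_j\big(\mathrm Ee^{K'\theta f_j(X_j)}\big)^{1/K'}.$$

Put $v=\sum_j\|f_j\|_{L_2}^2$ and $1/\theta=K'(\sqrt v+\max_j\|f_j\|_\infty)$. For $f_0=0$ we obtain $\theta^4\mathrm Ef^4/24\le \mathrm E\cosh(\theta f)-1\le2K'\theta^2v$, which gives the required bound.

## 4 Numerical illustration

Table 1 lists the exact exponents in Corollary 1. No simulation is involved.

**Table 1:** The exponent $e$ in the minimax squared error $n^{-e}$.

| $\kappa$ | $\eta$ | $\gamma=0$ | $0.2$ | $0.4$ | $0.6$ | $0.7$ |
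|---|---|---|---|---|---|---|
| $2$ | $0$ or $n^{-2}$ | 4/5 | 3/5 | 2/5 | 1/5 | 1/10 |
| $3/2$ | $0$ | 4/7 | 3/7 | 1/3 | 1/5 | 1/10 |
| $5/4$ | $0$ | 4/11 | 3/11 | 1/4 | 1/5 | 1/10 |
| $3/2$ | $n^{-2}$ | 4/7 | 3/7 | 2/7 | 1/7 | 1/14 |
| $5/4$ | $n^{-2}$ | 4/11 | 3/11 | 2/11 | 1/11 | 1/22 |

With $n^{0.6}$ active covariates, $7/6$ moments are necessary and sufficient for the Gaussian rate in the exact model. The last two rows show that this gain needs (2) to hold even at covariate values that are unlikely to be sampled.

## 5 Proofs

We first state five lemmas. When $c_*$ is small, the condition $R\le c_*$ makes $n$ large and makes $n^{-1}\log p$ and $H_*$ small. We use this without further comment.

The first lemma collects the algebra of the rates.

**Lemma 1.** *The function $H$ is increasing, and $H_*/4\le H(1/H_*)\le H_*$. Let $a=\varepsilon/\sqrt t$.*

*(i) If $H(t)\le\varepsilon^2$, then $ta^{-1/\nu}\le n\varepsilon^q$ and $t\log p\le n\varepsilon^q$.*

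*(ii) If $\varepsilon^2\le cH(t)$ with $c\le1/2$, then $n\varepsilon^q\le2ct(a^{-1/\nu}+\log p)$.*

The second lemma covers both group Lasso problems. Write $\chi(z)=\min(z^2,|z|)$.

**Lemma 2.** *Suppose that Assumption A1 holds. Let $t\ge1$, $0<a\le1$, $\varepsilon=a\sqrt t$, $m+\log p\le3na^2$ and $m\le2a^{-2}$. Consider minimizing*

$$\frac1N\sum_{i=1}^N\phi(Y_i,f(\boldsymbol X_i))-\widehat\mu(f)+\lambda J(f)$$

*over $\mathcal F_m$, where $\phi(y,\cdot)$ is convex and $C_0$-Lipschitz and $\widehat\mu$ is a random linear functional. Suppose that bounded functions $f^*$ and $v$ satisfy the following conditions.*

*(i) For all $z$, the function*

$$e(\boldsymbol x,z)=\mathrm E[\phi(Y,z)-\phi(Y,f^*(\boldsymbol x))\mid\boldsymbol X=\boldsymbol x]-v(\boldsymbol x)\{z-f^*(\boldsymbol x)\}$$

*lies between $c_0\chi(z-f^*(\boldsymbol x))$ and $C_0\{z-f^*(\boldsymbol x)\}^2$.*

*(ii) Some fixed $\bar f\in\mathcal F_m$ with at most $t$ nonzero components satisfies $\|\bar f-f^*\|\le C_0\varepsilon$.*

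*(iii) On an event $\Omega$, every additive $\Delta$ with components in $\mathcal V_m$ satisfies*

$$|\widehat\mu(\Delta)-\mathrm E[v(\boldsymbol X)\Delta(\boldsymbol X)]|\le C_0a\{|\Delta_0|+J(\Delta)\}+C_0\varepsilon\|\Delta\|.$$

*For every sufficiently large constant $C'$ there is a constant $C$ with the following property. If $C'a\le\lambda\le2C'a$ and $C\varepsilon\le1$, then with probability at least $\mathrm P(\Omega)-1/p$ minimizers exist and all lie within $C\varepsilon$ of $f^*$ in $\|\cdot\|$.*

The third lemma treats the selection step. Write $\delta=\widehat g-g$.

**Lemma 3.** *Suppose that Assumptions A3–A4 hold, $n$ is large and $\log p\le cn$. Conditionally on $I_1$ and $I_2$, with probability at least $1-1/p$,*

$$\|\widehat D_{\widehat k}-D\|\le C\Big\{\min_k\|\widehat D_k-D\|+\|\delta\|+(n^{-1}\log p)^{1/q}\Big\}.$$

The last two lemmas give the lower bound. A shift of the ES must be hidden in one tail only. It must also remain hard to detect when it is much larger than its typical size $\varepsilon$. Lemma 4 achieves both by spreading the tail over many scales.

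**Lemma 4.** *There is $z_0=z_0(\tau)>0$ such that, for every $\varepsilon\in(0,1)$, there are laws $P_z$, $|z|\le z_0$, with the following properties.*

*(i) Each has a smooth density that equals $\varphi_\tau$ on $[-1,\infty)$, and $\mathrm E_z(-u)_+^\kappa\le M_*(\tau,\kappa)^\kappa$.*

*(ii) $\mathrm E_z(-u)_+/\tau=D^\circ+z$ for a number $D^\circ$ not depending on $z$.*

*(iii) $\mathrm{KL}(P_z\|P_0)\le\varepsilon^q\max\{1,|z/(z_0\varepsilon)|^{2q}\}$.*

**Lemma 5.** *Suppose that Assumption A1 holds and $n$ is large. Let $1\le t\le\lceil n^{2\nu/(2\nu+1)}\rceil$ be an integer, $0<\varepsilon\le c_1$ and $a=\varepsilon/\sqrt t$. There is a random additive function $\Delta$ with at most $t$ nonzero components, all in $\mathcal B(L)$, such that the following hold.*

*(i) For each $\boldsymbol x$ and $y>0$, $|\Delta(\boldsymbol x)|\le\sqrt t\,\varepsilon$ and $\mathrm P\{|\Delta(\boldsymbol x)|>y\}\le2e^{-y^2/(2\varepsilon^2)}$.*

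*(ii) If the mutual information between $\Delta$ and the data is at most $c_2t(a^{-1/\nu}+\log p)$, then every estimator satisfies $\mathrm P\{\|\widetilde\Delta-\Delta\|\le c_2\varepsilon\}\le1/4$.*

**Proof of Theorem 1.** First let $\eta=0$. Then $0\le d(\boldsymbol X)\le M_0$ almost surely. By continuity and full support, this holds on the whole cube. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain

$$\sum_j\|d_j\|_{L_2}\le\sum_j\operatorname{osc}(d_j)=\operatorname{osc}(d)\le M_0.$$

Hence $d_{(j)}\le M_0/j$, which proves the first claim. Also $d=D$ almost surely.

Now let $\eta>0$. We use the stopping argument behind the Hoffmann-Jørgensen inequality [13]. Let $\boldsymbol X'$ be an independent copy of $\boldsymbol X$, and put $\zeta_j=d_j(X_j)-d_j(X_j')$ and $Z_k=\sum_{j\le k}\zeta_j$. The $\zeta_j$ are independent, symmetric and bounded by $4L$.

Since $\mathrm P(|Z_p|>M_0)\le2\eta$, symmetry gives $\mathrm P(Z_p>M_0)\le\eta$. Apply Lévy's inequality after moving $\zeta_1,\dots,\zeta_i$ to the end of the sequence. For every $i$ this yields

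$$\mathrm P\Big\{\max_{k>i}(Z_k-Z_i)>M_0\Big\}\le2\eta.$$

Stop the walk each time it has gained more than $M_0$ since the previous stop, and let $U$ be the number of stops. Independence gives $\mathrm P(U\ge k)\le(2\eta)^k$. With $w=M_0+4L$, we also have $Z_p\le(U+1)w$.

Take $\theta=t/(2w)$. Since $\eta e^{t/2}\le\sqrt\eta\le1/4$,

$$\mathrm Ee^{\theta Z_p}\le e^{t/2}\sum_{k\ge0}(2\eta e^{t/2})^k\le2e^{t/2}.$$

On the other hand, with $v_j=\operatorname{Var}d_j(X_j)$,

$$\mathrm Ee^{\theta\zeta_j}=\mathrm E\cosh(\theta\zeta_j)\ge1+\theta^2v_j\ge2^{\min(\theta^2v_j,1)}.$$

Therefore $\sum_j\min(\theta^2v_j,1)\le1+t/(2\log2)<t+1$. At most $t$ indices have $\theta^2v_j\ge1$, and the remaining $v_j$ sum to at most $(t+1)/\theta^2\le8w^2/t$. Since $\|d_j\|_{L_2}^2\le Kv_j$, the first claim follows.

The case $t=1$ and $d_{(1)}\le2L$ give $\operatorname{Var}d(\boldsymbol X)\le C$. As $d(\boldsymbol X)\in[0,M_0]$ with probability at least $1/2$, we get $\|d\|\le C$. Then $\mathrm Ed(\boldsymbol X)^4\le C$ by A1. Finally, $\mathrm P\{d(\boldsymbol X)\ne D(\boldsymbol X)\}\le\eta$, so the Cauchy–Schwarz inequality gives $\|d-D\|^2\le C\sqrt\eta\le C/n$. □

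**Proof of Theorem 2.** *The quantile.* Apply Lemma 2 with

$$t=s_1,\quad a=r_n^{1/2},\quad m=m_1,\quad \phi(y,z)=\rho_\tau(y-z),\quad f^*=g,\quad v=0,\quad\widehat\mu=0.$$

The conditions on $m$ hold by its definition. If $F$ is the conditional distribution function of $u$, then

$$e(\boldsymbol x,z)=\int_0^{z-g(\boldsymbol x)}\{F(y\mid\boldsymbol x)-\tau\}\,dy,$$

so A3 gives condition (i). For (ii), take $\bar f_j=\Pi_{m_1}g_j$ and choose the intercept so that $\mathrm E(\bar f-g)(\boldsymbol X)=0$. By A1 and (4), $\|\bar f-g\|^2\le Cs_1m_1^{-2\nu}\le Cs_1r_n$.

Thus $\|\delta\|^2\le Cs_1r_n$ with probability at least $1-1/p$. We condition on such an outcome of $I_1$ and put $\varepsilon^2=R$.

*A good grid point.* Define

$$t=\begin{cases}\min(s_2,\lfloor\varepsilon^{-2}\rfloor),&\varepsilon^2\ge\ell_\eta,\\ s_2,&\varepsilon^2<\ell_\eta.\end{cases}$$

If $G=H(s_2)$, then $H(t)\le\varepsilon^2$. Otherwise $\varepsilon^2\ge H_*+\ell_\eta$, so $t\le1/H_*$, and Lemma 1 again gives $H(t)\le\varepsilon^2$. Moreover, either $t=s_2$ or $t=\lfloor\varepsilon^{-2}\rfloor\le\log(1/\eta)$. In both cases Theorem 1 yields

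$$\sum_{j>t}d_{(j)}^2\le C\varepsilon^2.\tag{8}$$

Put $a=\varepsilon/\sqrt t$, and choose powers of two with

$$a^{-1/\nu}\le m<2a^{-1/\nu},\qquad\varepsilon^{1-q}\le B<2\varepsilon^{1-q},\qquad C'a\le\lambda<2C'a.$$

Here $C'$ is the constant required by Lemma 2 below. By Lemma 1(i),

$$\frac{m+\log p}n\le\frac{3\varepsilon^q}t\le3a^2.\tag{9}$$

The same lemma gives $a^2\ge1/n$ and $\varepsilon^q\ge1/n$. As $\varepsilon$ is small, the chosen triple belongs to the grid.

*The gap.* We apply Lemma 2 to (6), with $\phi(y,z)=\Phi(z)$ and $f^*=v=D$. Now

$$e(\boldsymbol x,z)=\int_{D(\boldsymbol x)}^z\{\Phi'(y)-D(\boldsymbol x)\}\,dy.$$

Condition (i) holds because $0\le D\le M_0$.

For (ii), keep $\Pi_md_j$ for the $t$ largest components and choose the intercept so that $\mathrm E(\bar f-d)(\boldsymbol X)=0$. By A1, (4), (8) and Theorem 1,

$$\|\bar f-D\|^2\le C(tm^{-2\nu}+\varepsilon^2+n^{-1})\le C\varepsilon^2.$$

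It remains to check (iii). Let $V=(\widehat g(\boldsymbol X)-Y)_+/\tau$, so that $|V-V^0|\le|\delta(\boldsymbol X)|/\tau$. Assumption A4 gives

$$|\mathrm E[V\wedge B\mid\boldsymbol X]-D|\le C(|\delta|+B^{1-\kappa}),\qquad \mathrm E[(V\wedge B)^2\mid\boldsymbol X]\le C(B^{2-\kappa}+\delta^2).\tag{10}$$

Since $(q-1)(\kappa-1)=1$, we have $B^{1-\kappa}\le\varepsilon$ and $B^{2-\kappa}\le2\varepsilon^{2-q}$. In particular, the bias in (10) has $\|\cdot\|$-norm at most $C\varepsilon$.

We claim that, for every unit vector $\boldsymbol\theta$,

$$\mathrm E\big[\delta(\boldsymbol X)^2\{\boldsymbol\theta^T\Psi_m(X_j)\}^2\big]\le C.\tag{11}$$

If $\eta=0$, then $t\le\varepsilon^{-2}$, so $m\le2\varepsilon^{-2/\nu}\le2\varepsilon^{-2}$. The left side of (11) is then at most $Cm\|\delta\|^2\le C$. If $\eta>0$, independence gives $\mathrm E[\delta^2\mid X_j]\le2\|\delta\|^2+8\|\delta_j\|_\infty^2\le C$, and (11) follows from the bound on the marginal density.

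By (10) and (11), the covariance of $(V\wedge B)\Psi_m(X_j)$ has largest eigenvalue at most $C\varepsilon^{2-q}$ and trace at most $Cm\varepsilon^{2-q}$. The variance of $V\wedge B$ is also at most $C\varepsilon^{2-q}$. By (5) and (9), with probability at least $1-1/p$, all $p+1$ mean estimators have error at most

$$C\{\varepsilon^{2-q}(m+\log p)/n\}^{1/2}\le Ca.$$

Together with the bias bound, this proves (iii).

Lemma 2 shows that the solution at our grid point is within $C\varepsilon$ of $D$. Clipping cannot increase this error. Since $(n^{-1}\log p)^{1/q}\le\varepsilon$ by Lemma 1(i), Lemma 3 gives $\|\widehat D_{\widehat k}-D\|\le C\varepsilon$. Finally,

$$\widehat h-h=\delta-(\widehat D_{\widehat k}-D)-(D-d),$$

so $\|\widehat h-h\|\le C\varepsilon$. The failure probabilities add up to at most $4/p$.

If $g$ is known, the same argument applies with $\delta=0$ and $\varepsilon^2=G$. □

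**Proof of Theorem 3.** We bound the mutual information by $n$ times the average divergence from a fixed conditional law of $Y$. Below, $c$ is a sufficiently small constant.

*The term $s_1r_n$.* Take $t=s_1$ and $\varepsilon^2=cs_1r_n$ in Lemma 5. This $t$ is admissible because $s_1r_n\le1$. Let $Y=\Delta(\boldsymbol X)+u$, where $u$ is independent of $\boldsymbol X$ and has density $\varphi_\tau$. Then $g=\Delta$, and $h$ is $\Delta$ minus a known constant. Assumptions A2–A4 hold if $M_*$ is large enough.

By Lemma 5(i), the mutual information is at most $Cn\varepsilon^2$. Lemma 1(ii), used with $q=2$, bounds this by $Cct(a^{-1/\nu}+\log p)$. Lemma 5(ii) gives the claimed bound.

*The term $G$.* Put $\varepsilon^2=cG$ and

$$t=\begin{cases}\min(s_2,\lceil1/H_*\rceil),&H_*\ge\ell_\eta,\\ \min(s_2,\lceil n^{2\nu/(2\nu+1)}\rceil),&H_*<\ell_\eta.\end{cases}$$

This $t$ is admissible in Lemma 5, because $H_*\ge n^{-2\nu/(2\nu+1)}$. We also have

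$$H(t)\ge G/8.\tag{12}$$

This is clear if $t=s_2$. If $t<s_2$, then in the first case $H(t)\ge H_*/4\ge G/8$, and in the second case $H(t)\ge1$.

Draw $\Delta$ from Lemma 5, and let $z(\boldsymbol x)$ be $\Delta(\boldsymbol x)$ clipped to $[-z_0,z_0]$. Let $Y$ have law $P_{z(\boldsymbol x)}$ given $\boldsymbol X=\boldsymbol x$, and put $h=-D^\circ-\Delta$. By Lemma 4, $g=0$ and Assumptions A3–A4 hold. Also $S(\boldsymbol x)=h(\boldsymbol x)$ whenever $|\Delta(\boldsymbol x)|\le z_0$.

We check A2. In the first case, $t\varepsilon^2\le2cH_*(1+1/H_*)\le4c\le z_0^2$, so $S=h$ everywhere. In the second case, $\varepsilon^2\le2c\ell_\eta$, and hence

$$\mathrm P\{|\Delta(\boldsymbol X)|>z_0\}\le2e^{-z_0^2/(2\varepsilon^2)}\le2\eta^2\le\eta/10,$$

where the probability is over both $\Delta$ and $\boldsymbol X$. By Markov's inequality, A2 holds for a set of $\Delta$ of prior probability at least $9/10$.

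By Lemmas 4(iii) and 5(i), the mutual information is at most

$$n\varepsilon^q\,\mathrm E\max\{1,|\Delta(\boldsymbol X)/(z_0\varepsilon)|^{2q}\}\le Cn\varepsilon^q.$$

By (12) and Lemma 1(ii), this is at most $Cct(a^{-1/\nu}+\log p)$. Thus every estimator errs by more than $c_2\varepsilon$ with prior-averaged probability at least $3/4$. The values of $\Delta$ that violate A2 account for at most $1/10$ of this. Some admissible model therefore has error probability at least $1/2$.

Since $\max(s_1r_n,G)\ge R/2$, the theorem follows. □

**Proof of Corollary 1.** The terms containing $\log p$ are of lower order, so

$$s_1r_n\asymp n^{\gamma-4/5},\qquad H(s_2)\asymp n^{-(4-5\gamma)/(2q+1)},\qquad H_*\asymp n^{-2/(q+3)}.$$

The last two orders agree at $\gamma=2/(q+3)$. The first is at most the second, with equality only when $q=2$. Substitution in (7) gives (3) and (ii).

The Gaussian rate is attained exactly when $q=2$ or $q\le(15\gamma-2)/(4-5\gamma)$. This is equivalent to $\kappa\ge\kappa^*(\gamma)$. For (iii), $\ell_\eta=1/(2\log n)$ exceeds $H(s_2)$ for large $n$. □

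## 6 Conclusion

Under Assumptions A1–A5, the minimax rate for additive ES regression is the cost of estimating the quantile plus the cost of estimating the gap $Q-S$. Only the second cost depends on the lower tail. In the exact model it stops growing with the number of active covariates, which explains why large models need fewer than two moments. For independent covariates, the term $1/\log(1/\eta)$ measures how much this conclusion relies on exact additivity. Variable selection, inference, and the upper bound for dependent designs with $\eta>0$ are not treated here.

## 7 Appendix

**Proof of Lemma 1.** Write $H=H_1+H_2$ and $H_*=a_1+a_2$ in the order of their definitions. Each $H_i$ is a multiple of a power of $t$ with exponent in $(0,1]$, and $H_i(1/a_i)=a_i$. Hence $H(1/H_*)\le a_1+a_2$. For an index with $a_i\ge H_*/2$,

$$H(1/H_*)\ge H_i(1/(2a_i))\ge a_i/2\ge H_*/4.$$

Next, observe that

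$$\frac{n\varepsilon^q}{ta^{-1/\nu}}=\Big\{\frac{\varepsilon^2}{H_1(t)}\Big\}^{(q+1/\nu)/2},\qquad\frac{n\varepsilon^q}{t\log p}=\Big\{\frac{\varepsilon^2}{H_2(t)}\Big\}^{q/2}.$$

This proves (i). In (ii), one of the two ratios in braces is at most $2c\le1$, and both exponents are at least one. □

**Proof of Lemma 2.** We use the convexity method of [19].

*Curvature.* Let $\bar f+\Delta\in\mathcal F_m$ with $\|\Delta\|\le1$. By A1, $\mathrm E\Delta^4\le K(1+4b^2)\|\Delta\|^2$. For $\Lambda\ge1$ we have $z^2\le\Lambda\chi(z)+z^4/\Lambda^2$. Taking $\Lambda$ to be a large constant gives $\mathrm E\chi(\Delta)\ge c\|\Delta\|^2$.

Since $\chi(z+z')\le4\chi(z)+4\chi(z')$, conditions (i) and (ii) imply

$$\mathrm E\,e(\boldsymbol X,(\bar f+\Delta)(\boldsymbol X))-\mathrm E\,e(\boldsymbol X,\bar f(\boldsymbol X))\ge c_3\|\Delta\|^2-C\varepsilon^2\tag{13}$$

for some $c_3\in(0,1]$.

*Deviation.* Fix $\omega>0$. Let $Z$ be the supremum of the absolute difference between the sample mean and the expectation of

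$$\phi(Y,(\bar f+\Delta)(\boldsymbol X))-\phi(Y,\bar f(\boldsymbol X)),$$

taken over $\Delta$ with components in $\mathcal V_m$ and $|\Delta_0|+J(\Delta)\le\omega$.

Let $\sigma_i$ be independent random signs, $\xi_0=N^{-1}\sum_i\sigma_i$ and $\xi_j=N^{-1}\sum_i\sigma_i\Psi_m(X_{ij})$. Put $k=\log p$. Symmetrization and the contraction inequality [13, Theorem 4.12] give

$$(\mathrm EZ^k)^{1/k}\le4C_0\omega\Big(\mathrm E\max_{0\le j\le p}|\xi_j|^k\Big)^{1/k}.$$

For a sum $W$ of independent centered vectors, each of norm at most $U$, Talagrand's inequality [3, Chapter 12] yields

$$(\mathrm E|W|^k)^{1/k}\le C\Big\{\mathrm E|W|+\sqrt{k\,\lambda_{\max}(\operatorname{Cov}W)}+kU\Big\}.$$

Consequently,

$$(\mathrm E|\xi_j|^k)^{1/k}\le C\Big\{\sqrt{m/N}+\sqrt{k/N}+k\sqrt m/N\Big\}\le Ca.$$

The maximum over $j$ costs a factor $(p+1)^{1/k}\le\exp(2)$. By Markov's inequality,

$$Z\le Ca\omega\quad\text{with probability at least }1-1/p.\tag{14}$$

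*Localization.* Let $r=C''\varepsilon\le1$, with $C''$ to be chosen, and put

$$\mathcal K=\{\Delta:\ \bar f+\Delta\in\mathcal F_m,\ \|\Delta\|\le r,\ \lambda J(\Delta)\le r^2\}.$$

Since $|\Delta_0|\le\|\Delta\|+\sqrt KJ(\Delta)$, this set is compact. We apply (14) with $\omega=r+(1+\sqrt K)r^2/\lambda$, which bounds $|\Delta_0|+J(\Delta)$ on $\mathcal K$. By A1 and the sparsity of $\bar f$,

$$J(\bar f+\Delta)-J(\bar f)\ge J(\Delta)-2\sqrt{Kt}\,\|\Delta\|.$$

Suppose that $\Delta\in\mathcal K$ satisfies $\|\Delta\|=r$ or $\lambda J(\Delta)=r^2$. Then $c_3\|\Delta\|^2+\lambda J(\Delta)\ge c_3r^2$. By (13), (14) and (iii), the objective at $\bar f+\Delta$ exceeds that at $\bar f$ by at least

$$(c_3-C_1/C')r^2-C_1\varepsilon^2-(C_1+4C'\sqrt K)\varepsilon r,$$

where $C_1$ depends on neither $C'$ nor $C''$. This is positive if $C'\ge2C_1/c_3$ and $C''$ is large enough.

By convexity, the objective is larger than its value at $\bar f$ everywhere on $\mathcal F_m\setminus(\bar f+\mathcal K)$. Minimizers therefore exist and lie in $\bar f+\mathcal K$. Condition (ii) completes the proof. □

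**Proof of Lemma 3.** Put $e_k=\|\widehat D_k-D\|$, $\Delta=\widehat D_k-\widehat D_l$ and $\xi=\|\delta\|+(n^{-1}\log p)^{1/q}$. The summand defining $T_{kl}$ equals

$$\{(\widehat D_k-D)^2-(\widehat D_l-D)^2\}-2(V^0-D)\Delta-2(V-V^0)\Delta.$$

The first term has mean $e_k^2-e_l^2$ and variance at most $M_0^2(e_k^2+e_l^2)$. The third has mean absolute value at most $2\|\delta\|\|\Delta\|/\tau$.

The second term is centered, and its $\kappa$-th absolute moment is at most $C\|\Delta\|^\kappa$ by A4. The von Bahr–Esseen inequality [20] states that $\mathrm E|\sum_iW_i|^\kappa\le2\sum_i\mathrm E|W_i|^\kappa$ for independent centered variables. Hence the average of the second term over a block of size $N'$ has mean absolute value at most $C\|\Delta\|(N')^{-1/q}$.

Since $N'\ge cn/\log p$ and $q\ge2$, each block average differs from $e_k^2-e_l^2$ by at most $C\xi(e_k+e_l)$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound with probability at least $1-p^{-3}$. There are at most $p$ candidates. Thus, with probability at least $1-1/p$,

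$$|T_{kl}-(e_k^2-e_l^2)|\le C\xi(e_k+e_l)\quad\text{for all }k,l.$$

Let $k^*$ minimize $e_k$. Then $\max_lT_{k^*l}\le C(e_{k^*}^2+\xi^2)$, and so

$$e_{\widehat k}^2-e_{k^*}^2-C\xi(e_{\widehat k}+e_{k^*})\le T_{\widehat kk^*}\le C(e_{k^*}^2+\xi^2).$$

Solving this quadratic inequality proves the lemma. □

**Proof of Lemma 4.** Fix a smooth probability density $\beta$ supported in $[-2,-1]$, and choose $\pi\in(0,1)$ with $\pi\beta\le\varphi_\tau$. Generate $u_0$ with density $\varphi_\tau$ as a mixture, so that $u_0$ has density $\beta$ on an event $E$ of probability $\pi$. Put $z_0=\pi/(2\tau)$ and $y_0=\varepsilon^q$. For $0<y\le1$, define

$$W(y)=1+y_0^{-1/\kappa}\min\{1,(y/y_0)^{-1+1/(2q)}\}.$$

Since $\kappa\{1-1/(2q)\}=(\kappa+1)/2>1$, the integral $\int_0^1W^\kappa$ is bounded uniformly in $\varepsilon$. As $W\ge1$, for each $|z|\le z_0$ there is $w(z)\in[0,1]$ with

$$\int_0^{w(z)}W(y)\,dy=|z|/z_0.$$

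Independently of $(u_0,E)$, let $U$ be uniform on $(0,1)$, and let $\zeta\in\{0,1\}$ satisfy

$$\mathrm P(\zeta=1\mid U)=\tfrac12\big[1+\operatorname{sign}(z)I\{U\le w(z)\}\big].$$

Define $P_z$ as the law of $u=u_0-I_E\,\zeta\,W(U)$.

This operation replaces the component $\pi\beta$ by a mixture of its translates to the left. Together with the bound on $\int W^\kappa$, this gives (i).

Since $u_0\le-1$ on $E$, we have $(-u)_+=(-u_0)_++I_E\zeta W(U)$. Therefore

$$\frac{\mathrm E_z(-u)_+-\mathrm E_0(-u)_+}\tau=\frac\pi{2\tau}\operatorname{sign}(z)\int_0^{w(z)}W=z,$$

which is (ii).

Only the law of $\zeta$ given $U$ depends on $z$. By data processing, $\mathrm{KL}(P_z\|P_0)\le w(z)\log2$. If $w(z)\ge y_0$, monotonicity of $W$ gives

$$|z|/z_0\ge w(z)W(w(z))\ge\varepsilon\{w(z)/y_0\}^{1/(2q)}.$$

Hence $w(z)\le\varepsilon^q\max\{1,|z/(z_0\varepsilon)|^{2q}\}$ in all cases, which proves (iii). □

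**Proof of Lemma 5.** Fix a smooth function $\psi\ne0$ supported in $(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. Let $m=\lfloor(c_1/a)^{1/\nu}\rfloor\ge1$.

Take $t$ disjoint groups of $\lfloor p/t\rfloor$ coordinates. Choose one coordinate $j_l$ uniformly from group $l$, independently over the groups. With independent random signs $\sigma_{lk}$, put

$$\Delta(\boldsymbol x)=a\sum_{l=1}^t\sum_{k=1}^m\sigma_{lk}\,\psi(mx_{j_l}-k+1).$$

As $am^\nu\le c_1$, the components belong to $\mathcal B(L)$ when $c_1$ is small. Given the coordinates $j_l$, $\Delta(\boldsymbol x)$ is a sum of at most $t$ independent symmetric terms bounded by $a$. Hoeffding's inequality gives (i).

Fix a possible value $\Delta'$ of $\Delta$. Call a group *close* if $\Delta$ and $\Delta'$ use the same coordinate there and their signs differ in at most $m/4$ places. The groups are close independently, each with probability at most $e^{-m/8}/\lfloor p/t\rfloor$.

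Every group that is not close contributes at least $a^2\|\psi\|_{L_2}^2$ to $\sum_j\|\Delta_j-\Delta'_j\|_{L_2}^2$. By A1, if $c_2$ is small, then $\|\Delta-\Delta'\|\le2c_2\varepsilon$ requires at least $t/2$ close groups. Also $\lfloor p/t\rfloor\ge p^{1/(2\nu+1)}/4$. The triangle inequality now gives, for large $n$,

$$\alpha:=\sup_f\mathrm P\{\|\Delta-f\|\le c_2\varepsilon\}\le2^t\Big(\frac{e^{-m/8}}{\lfloor p/t\rfloor}\Big)^{t/2}\le\exp\{-c\,t(a^{-1/\nu}+\log p)\},$$

where $c$ does not depend on $c_2$.

Let $I$ denote the mutual information. Fano's inequality in its distance form [6] states that

$$\mathrm P\{\|\widetilde\Delta-\Delta\|\le c_2\varepsilon\}\le\frac{I+\log2}{\log(1/\alpha)}.$$

The right side is at most $1/4$ when $c_2$ is small and $n$ is large. This proves (ii). □
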